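# CHANGING THE RISK PARAMETER IN REINFORCEMENT LEARNING: A META REDUCTION WITH GENERAL FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the entropic risk parameter affects which classes of transition models can be learned. For an arbitrary finite class $\mathcal M$, we convert a learner for any one nonzero risk parameter into a learner for every other, including those of the opposite sign. The conversion costs a factor $\log|\mathcal M|$ and a factor singly exponential in the horizon, and it needs no structural assumption. The logarithm is necessary whenever rescaling the rewards does not already give a conversion. Risk neutrality is exceptional: a class may need no samples for the expected return and $\Omega(|\mathcal M|)$ samples at every nonzero risk parameter. Finally, $\sqrt K$ regret at one nonzero parameter yields $\tilde O(K^{2/3})$ regret at any other nonzero parameter, and the exponent $2/3$ is optimal.

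## 1 INTRODUCTION

An agent's attitude to risk changes what it should do. It is less clear whether it changes what the agent can learn. We study this question in reinforcement learning (RL) with the entropic risk measure (Howard & Matheson, 1972), which scores a return $X$ by
$$\rho_\beta(X)=\beta^{-1}\log\mathbb E e^{\beta X},\qquad \rho_0(X)=\mathbb EX .$$
Positive $\beta$ is risk-seeking and negative $\beta$ is risk-averse.

Our starting point is *Entropic Risk-Sensitive Reinforcement Learning: A Meta Regret Framework with Function Approximation*, henceforth MRF. It bounds regret through an eluder dimension $d_E$ built from the shifted exponentials $e^{\beta V}-1$. Although $\beta$ appears in its definition, $d_E$ does not depend on $\beta$. Indeed, $V\mapsto(e^{\beta V}-1)/(e^{\beta H}-1)$ maps the $[0,H]$-valued functions onto the $[0,1]$-valued ones for every $\beta\ne0$. This sufficient condition therefore holds at all risk levels or at none. Is the same true of learnability itself?

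Suppose a class $\mathcal M$ can be learned at $\beta_0$, for every known reward, with $O(\varepsilon^{-2})$ episodes regardless of its size. For horizon three and a small fixed accuracy, we find the following worst-case cost of learning it at $\beta$. The upper bounds hold for every fixed horizon.

| Change of risk parameter | Episodes |
|---|---|
| $\beta$ between $0$ and $\beta_0$ | $\Theta(1)$ |
| $\beta_0\neq0$, any other $\beta$ | $\Theta(\log\lvert\mathcal M\rvert)$ |
| $\beta_0=0\ne\beta$ | $\Theta(\lvert\mathcal M\rvert)$ |

The main work is the upper bound in the middle row. A learner is only obliged to discover deviations from a reference model that are favorable to it. Those that matter to a risk-averse agent may be unfavorable to a risk-seeking one. We construct a bounded list of rewards under which every relevant deviation becomes either favorable or directly observable.

**Our contributions.**

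- We prove a meta bound that controls planning error at $\beta$ by finitely many planning and evaluation problems at $\beta_0\neq0$. From it we derive sample complexity and regret bounds for arbitrary classes.
- We prove lower bounds that match the dependence on $|\mathcal M|$ for every pair $(\beta_0,\beta)$, and that match the regret exponent $2/3$.

**Notations.** Write $[n]=\{1,\dots,n\}$ and $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$. For a positive function $f$, let $\|f\|=\max_s|\log f(s)|$. The notation $\tilde O$ hides logarithms.

## 2 RELATED WORK

Fei et al. (2020; 2021b) give tabular regret bounds for the entropic risk, and Essakine & Vernade (2026) determine the tabular sample complexity up to logarithms. With function approximation, MRF, Fei et al. (2021a) and Chen et al. (2024) assume structure such as linearity or a bounded eluder dimension. We assume only that a learner exists at one nonzero parameter.

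The closest work is Wang et al. (2024), who reduce risk-sensitive RL to risk-neutral RL in a state-augmented MDP. Their reductions cover more risk measures than ours, but they require an optimistic or policy-optimization oracle for the augmented problem. Our oracle is any learner for the original class, and Theorem 3 shows that such an oracle cannot be risk-neutral. Kastner et al. (2023) show that models which suffice for risk-neutral planning can fail for risk-sensitive planning. Theorem 3(a) is a statistical counterpart.

We borrow several tools. Algorithm 1 follows the estimation-to-decisions scheme (Foster et al., 2021; Chen et al., 2022). Simulating a learner on a reference model comes from the associated lower bounds (Foster et al., 2023). Our probe rewards are an entropic form of reward shaping (Ng et al., 1999). Our examples use the contrast between thresholds and singletons (see Li et al., 2022) and the revealing actions of partial monitoring (Cesa-Bianchi et al., 2006). The main new ingredient is Theorem 1.

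## 3 PROBLEM FORMULATION

### 3.1 EPISODIC MDP AND FUNCTION APPROXIMATION

The state and action spaces are finite but arbitrarily large, and $H\ge2$. A *model* $M=(P_1,\dots,P_{H-1})$ is a sequence of transition kernels. Rewards $r_h(s,a)\in[0,1]$, $h\in[H]$, are known and deterministic. Policies are deterministic and Markov, and a learner may choose among them at random. We write $\mathbb E^{M,\pi}$ for expectation over $(s_1,a_1,\dots,s_H,a_H)$, given $s_1$.

The true model lies in a known finite class $\mathcal M$ with $|\mathcal M|\geq2$. Assumption 2 of MRF corresponds to the product class $\mathcal M=\mathcal P^{H-1}$. We omit the transition after step $H$, which does not affect the return.

### 3.2 VALUE FUNCTIONS, SAMPLE COMPLEXITY AND REGRET

The value of $\pi$ is $\rho_\beta(\sum_hr_h)$. Let $\mathrm{gap}^M(\pi)$ be the optimal value minus the value of $\pi$. For $\beta\ne0$, an optimal policy is greedy for the recursion
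$$Q_h=r_h+\beta^{-1}\log P_he^{\beta V_{h+1}},\qquad V_h=\max_aQ_h(\cdot,a),\qquad Q_H=r_H.\tag{1}$$

Let $n_\beta(\varepsilon)$ be the least $n$ with the following property. For each reward and initial state, some learner plays $n$ episodes and, under every $M\in\mathcal M$, outputs a policy of gap at most $\varepsilon$ with probability at least $3/4$. Regret is the sum of the gaps of the $K$ policies played, where the environment may choose the initial states adaptively.

Multiplying rewards by $t\in(0,1]$ gives the first inequality below. The second follows from Hoeffding's bound $|\rho_\beta-\rho_0|\le|\beta|H^2/8$:
$$n_{t\beta_0}(\varepsilon)\le n_{\beta_0}(t\varepsilon),\qquad n_0(\varepsilon)\le n_{\beta_0}\Big(\tfrac\varepsilon2\min\big\{1,\tfrac{2\varepsilon}{|\beta_0|H^2}\big\}\Big).\tag{2}$$
Thus moving toward zero is easy. We address every other move.

## 4 ALGORITHMS

Fix $\beta,\beta_0\ne0$. With $C$ a sufficiently large universal constant, put
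$$\varsigma=\mathrm{sign}(\beta_0),\quad b=\min\{1,|\beta_0|\},\quad B=\frac{10^8e^{4|\beta|}}{b^2},\quad \Lambda=\frac{\big[e^{|\beta|}(|\beta_0|+|\beta_0|^{-1})\big]^{CH}}{\min\{1,\beta^2\}}.$$

Let $\bar M=(\bar P_h)$ be a reference model, not necessarily in $\mathcal M$. A *probe* is a sequence $u=(u_1,\dots,u_H)$ of positive functions on states with $u_1=1$ and $\|u_h\|\le b/4$. With the convention $\bar P_Hu_{H+1}=1$, define
$$r^u_h(s,a)=\frac12+\frac1{\beta_0}\log\frac{u_h(s)}{\bar P_hu_{h+1}(s,a)}\in[0,1],\qquad L_u=\prod_{h<H}\frac{u_{h+1}(s_{h+1})}{\bar P_hu_{h+1}(s_h,a_h)}.$$
In a model $M$, the $\beta_0$-value of $\pi$ under $r^u$ is
$$H/2+\beta_0^{-1}\log\mathbb E^{M,\pi}L_u.\tag{3}$$
Since $\mathbb E^{\bar M,\pi}L_u=1$, all policies tie in $\bar M$. Any policy that beats $H/2$ is therefore evidence against $\bar M$.

Theorem 1 supplies a list $\mathcal L(\bar M)$ of pairs $(u,\nu)$, each consisting of a probe and a policy. Our algorithm uses this list to explore.

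**Algorithm 1** (value iteration with transfer). The inputs are $K$, a rate $\gamma\in(0,1]$ and a finite set $E\subset(0,1]$ of accuracies. In episode $k$:

1. For each $h$, let $\bar P^k_h$ be the average of $P_h$ over $\mathcal M$, with weights proportional to $\prod_{\tau<k}P_h(s^\tau_{h+1}\mid s^\tau_h,a^\tau_h)$.
2. Compute the $\beta$-optimal policy $\bar\pi^k$ of $\bar M^k=(\bar P^k_h)$ by (1).
3. Receive $s^k_1$. With probability $1-\gamma$, play $\bar\pi^k$. Otherwise draw $\varepsilon\in E$ uniformly and play $\mathrm{EXPLORE}(\bar M^k,s_1^k,\varepsilon)$.

**Algorithm 2** ($\mathrm{EXPLORE}(\bar M,s_1,\varepsilon)$).

1. Draw $(u,\nu)\in\mathcal L(\bar M)$ uniformly.
2. Simulate on $\bar M$ the $\beta_0$-learner for $(r^u,s_1)$ that attains $n_{\beta_0}(\varepsilon/\Lambda)$.
3. With probability $1/3$ each, return $\nu$, the learner's output, or the policy of a uniformly chosen simulated episode ($\nu$ if there is none).

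The simulation uses no real episodes. We make no claim of computational efficiency.

## 5 MAIN RESULTS

### 5.1 META BOUND

For a model $M$ and an initial state, define
$$\mathrm{err}(\mathcal L)=\max_{(u,\nu)\in\mathcal L}\max\Big\{\max_\pi\varsigma\big(\mathbb E^{M,\pi}L_u-1\big),\ \big|\mathbb E^{M,\nu}L_u-1\big|\Big\}.$$

**Theorem 1.** *Given $\bar M$, $r$ and $\beta,\beta_0\ne0$, let $\bar\pi$ be the $\beta$-optimal policy of $\bar M$ from (1). There is a list $\mathcal L(\bar M)$ of at most $B^{4H}$ pairs such that, for every model $M$ and every initial state,*
$$\mathrm{gap}^M(\bar\pi)\le|\beta|^{-1}B^{5H}\,\mathrm{err}(\mathcal L(\bar M)).$$

See Appendix B for the proof. The list does not depend on $M$, and its size bound does not involve the numbers of states and actions. The first term of $\mathrm{err}$ is one-sided, because that is all a $\beta_0$-learner can detect.

### 5.2 SAMPLE COMPLEXITY AND REGRET

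**Theorem 2.** *Let $\beta,\beta_0\ne0$ and let $\mathcal M$ be any finite class.*

*(a) For every $\varepsilon\in(0,1]$,*
$$n_\beta(\varepsilon)\le\Lambda\log|\mathcal M|\cdot\big(n_{\beta_0}(\varepsilon/\Lambda)+\varepsilon^{-2}\big).$$

*(b) Suppose $n_{\beta_0}(\varepsilon)\le D\varepsilon^{-c}$ on $(0,1]$, with $D\ge1$ and $c\ge2$. For $K\ge2$, Algorithm 1 with suitable inputs satisfies, at risk parameter $\beta$,*
$$\mathbb E\,\mathrm{Regret}(K)\le1+3H\Lambda\big(D\lceil\log_2K\rceil\log|\mathcal M|\big)^{\frac1{c+1}}K^{\frac c{c+1}}.$$

Appendix C contains the proof. Part (a) preserves every accuracy exponent $c\geq2$. Regret $O(\sqrt K)$ at $\beta_0$ gives $c=2$ by outputting a random played policy, so (b) then gives $\tilde O(K^{2/3})$.

For an infinite class, one can apply (b) to a net of radius $e^{-|\beta|H}/(KH)^2$ in the norm $\|\cdot\|_{\infty,1}$ of MRF. By coupling and (4) below, this adds $O(1)$ to the regret.

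**Corollary 1.** *For a family of classes with a common horizon, the set of $\beta$ at which $n_\beta(\varepsilon)\le\mathrm{poly}(\log|\mathcal M|,1/\varepsilon)$ is $\emptyset$, $\{0\}$ or $\mathbb R$.*

This follows from Theorem 2(a) and (2).

### 5.3 LOWER BOUNDS

**Theorem 3.** *Suppose $\beta$ is not in the closed interval between $0$ and $\beta_0$. There is $\varepsilon_*>0$ such that for every $N\ge8$ some class with $H=3$ and $|\mathcal M|=N$ satisfies the following.*

*(a) If $\beta_0=0$, then $n_0\equiv0$ and $n_\beta(\varepsilon_*)\ge N/256$. The class is the same for all $\beta\ne0$.*

*(b) If $\beta_0\ne0$, then $n_{\beta_0}(\varepsilon)=O(\log^2(2/\varepsilon))$ on $(0,1]$, uniformly in $N$, and $n_\beta(\varepsilon_*)\ge\log_4(3N/4)$.*

This is proved in Appendix D and gives the lower bounds in the table. For the upper bound in its last row, treat the $|\mathcal M|$ optimal policies as bandit arms with payoff $\mathrm{sign}(\beta)e^{\beta\sum_h r_h}$. Median elimination finds an $\varepsilon$-optimal arm among $N$ bounded arms with $O(N/\varepsilon^2)$ pulls at constant confidence (Even-Dar et al., 2006).

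Appendix D also shows that $\Lambda$ must be exponential in $H$ when $|\beta|>|\beta_0|$. We do not know whether this is necessary for a pure change of sign.

**Theorem 4.** *Fix $\beta<0<\beta_0$. For every large $K_0$ there is a class with $H=3$ and $\log|\mathcal M|=O(\log K_0)$ such that:*

*(a) for every reward, fixed initial state and $K$, some learner has expected $\beta_0$-regret $O(\sqrt K+\log K_0)$ in all models;*

*(b) for some reward and fixed initial state, every learner has expected $\beta$-regret $\Omega(K_0^{2/3})$ over $K_0$ episodes in some model.*

*The constants depend only on $\beta$ and $\beta_0$.*

The proof is in Appendix E. Thus risk seeking and risk aversion share the sample complexity rate $\varepsilon^{-2}$, up to logarithms, but need not share the regret rate $\sqrt K$. The classes in Theorems 3 and 4 use the same kernel at each step. When $|\beta|>|\beta_0|$, the bounds of Theorem 3 also hold for the corresponding product class.

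## A PRELIMINARIES TO PROOFS

For random variables $X,Y\in[0,H]$, differentiating $\rho_\beta$ along the segment from $Y$ to $X$ gives
$$\rho_\beta(X)-\rho_\beta(Y)\le e^{|\beta|H}\,\mathbb E(X-Y)^+.\tag{4}$$

Given $M$, $\bar M$ and $s_1$, let $\xi(\pi)=1-\sum_\omega\sqrt{\mathbb P^{M,\pi}(\omega)\mathbb P^{\bar M,\pi}(\omega)}$, where the sum is over trajectories. This squared Hellinger distance satisfies $\mathrm{TV}^2/2\le\xi\le\mathrm{KL}$. The next lemma is a form of Hellinger subadditivity (cf. Foster et al., 2024).

**Lemma 1.** *A learner plays $\pi^1,\dots,\pi^n$ and produces an output. If an event about the output has probability at least $3/4$ under $\bar M$ and at most $1/4$ under $M$, then $\mathbb E^{\bar M}\sum_t\xi(\pi^t)\ge1/128$.*

*Proof.* Halt the learner before any episode that would take the running sum of $\xi(\pi^t)$ above $1/32$. Let $Z$ be the likelihood ratio of $M$ to $\bar M$ for the halted run. Under $\bar M$, the variable $\sqrt Z/\prod_t(1-\xi(\pi^t))$ has mean one, where the product is over the episodes played.

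The product is at least $31/32$, so $\mathbb E^{\bar M}\sqrt Z\ge31/32$. The two halted runs are therefore within total variation $1/4$. Hence halting has probability at least $3/4-1/4-1/4$ under $\bar M$, and Markov's inequality finishes the proof. □

## B PROOF OF THEOREM 1

A *test* $T$ at step $h$ consists of a policy $\nu$ and positive functions $f_{h+1},\dots,f_j$, where $h\le j\le H$. Define
$$p_T(s,a)=\mathbb E^M\Big[\prod_{l=h+1}^jf_l(s_l)\ \Big|\ s_h=s,\ a_h=a,\ \nu\text{ afterwards}\Big].$$
Define $q_T$ in the same way under $\bar M$, and let $\lambda_T=p_T/q_T$. Set
$$\begin{aligned}
\mathrm{osc}(T)&=\max_\pi\mathbb E^{M,\pi}\big[\max_a\lambda_T(s_h,a)-\min_a\lambda_T(s_h,a)\big],\\
\mathrm{gain}(T)&=\max_\pi\varsigma\big(\mathbb E^{M,\pi}\lambda_T(s_h,a_h)-1\big),\\
\mathrm{dev}(T)&=\max_\pi\big|\mathbb E^{M,\pi}\lambda_T(s_h,a_h)-1\big|.
\end{aligned}$$
For a map $\alpha$ from states to actions, $\mathrm{dev}_\alpha(T)$ is the last maximum restricted to $\pi_h=\alpha$. Taking $\pi_h$ to maximize or minimize $\lambda_T$ shows that $\mathrm{osc}(T)\le2\,\mathrm{dev}(T)$.

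For $h<l\le i\le j$, let $W_{l,i}(s)=\mathbb E^{\bar M,\nu}[f_l(s_l)\cdots f_i(s_i)\mid s_l=s]$. For $i<j$, the ratio $W_{l,j}/W_{l,i}$ is a weighted average of values of $W_{i+1,j}$. Hence
$$\|W_{l,j}/W_{l,i}\|\le\|W_{i+1,j}\|.\tag{5}$$

All tests and lists constructed below are independent of $M$ and $s_1$. We first pass from the gap to oscillations, by a hybrid argument in the manner of Kakade & Langford (2002).

**Lemma 2.** *Let $T_h$ be the test with $\nu=\bar\pi$, $j=H$ and $f_l(s)=e^{\beta r_l(s,\bar\pi_l(s))}$. Then $\mathrm{gap}^M(\bar\pi)\le|\beta|^{-1}e^{2|\beta|H}\sum_{h<H}\mathrm{osc}(T_h)$.*

*Proof.* Let $Q_h$ and $\bar Q_h$ be the action values of $\bar\pi$ in $M$ and $\bar M$. Then $Q_h-\bar Q_h=\beta^{-1}\log\lambda_{T_h}$ and $\lambda_{T_h}\ge e^{-|\beta|H}$. Since $\bar\pi$ is greedy for $\bar Q_h$,
$$Q_h(s,a)-Q_h(s,\bar\pi_h(s))\le|\beta|^{-1}e^{|\beta|H}\big(\max_{a'}\lambda_{T_h}(s,a')-\min_{a'}\lambda_{T_h}(s,a')\big).$$
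Let $\pi^{(h)}$ follow an optimal policy $\pi^*$ of $M$ through step $h$, and $\bar\pi$ afterwards. The values of $\pi^{(h)}$ and $\pi^{(h-1)}$ are $\rho_\beta(\sum_{l<h}r_l+Q_h(s_h,a))$ under $\pi^*$, with $a=\pi^*_h(s_h)$ and $a=\bar\pi_h(s_h)$ respectively. Apply (4) and sum over $h$, noting that $\lambda_{T_H}=1$. □

Put $\sigma=b/20$. Call a test *flat* if $|W_{l,j}-1|\le\sigma/8$ for all $l$.

**Lemma 3 (interpolation).** *Let $R=4e^{|\beta|}$. If all factors of $T$ lie in $[2/R,R/2]$, there are at most $3^{j-h}$ flat tests $S$, with the same $h$ and $j$, such that $\mathrm{osc}(T)\le B^{j-h}\max_S\mathrm{osc}(S)$.*

*Proof.* Treat $l=j,j-1,\dots,h+1$ in turn. Let $w(s)=\bar P_lW_{l+1,j}(s,\nu_l(s))$, with $w=1$ if $l=j$. By the previous stage, $w\in[1/2,2]$. Thus $g=f_lw-1$ satisfies $1+g\in[1/R,R]$.

Let $T_t$ be the current test with $f_l$ replaced by $(1+tg)/w$, so that $t=1$ gives the current test. Put $\tau=\sigma/(8R)$. For $t\in\{0,\pm\tau\}$, the test $T_t$ has $|W_{l,j}-1|\le\sigma/8$ and $q_{T_t}\le2Rq_{T_1}$.

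For any $s,a,a'$, the expression
$$q_{T_t}(s,a)\,q_{T_t}(s,a')\,\big[\lambda_{T_t}(s,a)-\lambda_{T_t}(s,a')\big]$$
is a quadratic polynomial in $t$, because $p_{T_t}$ and $q_{T_t}$ are affine in $t$. The Lagrange weights for evaluating it at $1$ from $\{0,\pm\tau\}$ are at most $\tau^{-2}$ in absolute value. Therefore
$$\mathrm{osc}(T_1)\le12R^2\tau^{-2}\max_{t\in\{0,\pm\tau\}}\mathrm{osc}(T_t).$$
Finally, $12R^2\tau^{-2}\le B$. □

The next lemma turns one-sided information into two-sided information.

**Lemma 4 (reflection).** *Suppose $j>h$ and $|f_j-1|\le1/2$. Obtain $T'$ from $T$ by replacing $f_j$ with $2-f_j$, and $T''$ by deleting $f_j$. There are maps $\alpha_\pm$, independent of $M$, such that*
$$\mathrm{dev}(T)\le4\,\mathrm{osc}(T'')+\sum_{S\in\{T,T'\}}\big[8\,\mathrm{gain}(S)+5\,\mathrm{dev}_{\alpha_+}(S)+5\,\mathrm{dev}_{\alpha_-}(S)\big].$$

*Proof.* We have $p_T+p_{T'}=2p_{T''}$, and likewise for $q$. Hence
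$$w\lambda_T+(1-w)\lambda_{T'}=\lambda_{T''},\qquad w:=q_T/(2q_{T''})\in[1/4,3/4].$$
Let $\alpha_+(s)$ maximize $w(s,\cdot)$ and let $\alpha_-(s)$ minimize it. These maps do not depend on $M$. Define
$$d_S(s,a)=\max_{a'}\varsigma\lambda_S(s,a')-\varsigma\lambda_S(s,a)\ge0,\qquad\Gamma=wd_T+(1-w)d_{T'}.$$
For fixed $s$, the quantity $\Gamma+\varsigma\lambda_{T''}$ is an affine function of $w(s,a)$. It is therefore largest at $\alpha_+(s)$ or $\alpha_-(s)$. Since $d_T/4\le\Gamma\le d_T+d_{T'}$,
$$\tfrac14\max_ad_T(s,a)\le\max_a\lambda_{T''}(s,a)-\min_a\lambda_{T''}(s,a)+\sum_{S\in\{T,T'\}}\sum_\pm d_S(s,\alpha_\pm(s)).$$
The left side is a quarter of the range of $\lambda_T(s,\cdot)$. For every $\pi$ and $\alpha$,
$$\mathbb E^{M,\pi}d_S(s_h,\alpha(s_h))\le\mathrm{gain}(S)+\mathrm{dev}_\alpha(S).$$
Taking expectations bounds $\mathrm{osc}(T)$. Conclude with $\mathrm{dev}(T)\le\mathrm{osc}(T)+\mathrm{dev}_{\alpha_+}(T)$. □

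We will iterate Lemma 4, and the tests must stay small enough to be probes. Call $T$ *admissible with marker $m$*, where $h\le m<j$, if:

- (A1) $|f_l-1|\le\sigma$ for $l>m$, and $\|f_l\|\le5\sigma$ for $l\le m$;
- (A2) whenever $h<l\le i<j$ and $i\ge m$, we have $\|W_{l,i}\|\le\sigma$ if $l>m$, and $\|W_{l,i}\|\le3\sigma$ if $l\le m$.

Since $\|f_j\|\le2\sigma$, inequality (5) gives
$$\|W_{l,j}\|\le3\sigma\quad(l>m),\qquad\|W_{l,j}\|\le5\sigma\quad(l>h).\tag{6}$$

A flat test with $j>h$ is admissible with marker $h$. Each $f_l$ is a ratio of two quantities within $\sigma/8$ of one, which gives (A1). Each $\|W_{l,j}\|$ is at most $\sigma/4$, so (5) gives (A2).

**Lemma 5.** *Let $T$ be admissible and put $\Phi=h+m+j$. There is a list $\mathcal L$ of at most $B^\Phi$ pairs with $\mathrm{dev}(T)\le B^\Phi\,\mathrm{err}(\mathcal L)$ for all $M$ and $s_1$.*

*Proof.* We use strong induction on $\Phi$ and bound the terms in Lemma 4. The list $\mathcal L$ is the union of the lists introduced below. The test $T'$ is admissible with marker $m$, because (A1) is preserved and (A2) does not involve $f_j$. Fix $S\in\{T,T'\}$ and $\alpha\in\{\alpha_\pm\}$.

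*The gain terms.* Let $u_l$ be the function $W_{l,j}$ of $S$ for $h<l\le j$, and let $u_l=1$ otherwise. By (6), $u$ is a probe. If $\pi'$ follows $\pi$ through step $h$ and $\nu$ afterwards, then along its trajectories $L_u=\prod_lf_l(s_l)/q_S(s_h,a_h)$. Hence
$$\mathbb E^{M,\pi'}L_u=\mathbb E^{M,\pi}\lambda_S(s_h,a_h).\tag{7}$$
Add $(u,\nu^\alpha)$ to the list, where $\nu^\alpha$ is $\nu$ with step $h$ replaced by $\alpha$. Then $\mathrm{gain}(S)\le\mathrm{err}(\mathcal L)$.

*The terms $\mathrm{dev}_\alpha(S)$.* If $h=1$, then (7) gives $\mathrm{dev}_\alpha(S)=|\mathbb E^{M,\nu^\alpha}L_u-1|\le\mathrm{err}(\mathcal L)$.

If $h>1$, form a test $S^\alpha$ at step $h-1$, with policy $\nu^\alpha$, by prepending the factor $f_h(s)=1/q_S(s,\alpha(s))$. This test has $W_{h,j}=1$ and $q_{S^\alpha}=1$, so $\mathrm{dev}(S^\alpha)=\mathrm{dev}_\alpha(S)$. By (5) and (6),
$$\|f_h\|\le5\sigma,\qquad\|W_{h,i}\|\le\|W_{i+1,j}\|\le3\sigma\quad(m\le i<j).$$
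Thus $S^\alpha$ is admissible with marker $m$. Induction gives $\mathrm{dev}_\alpha(S)\le B^{\Phi-1}\mathrm{err}(\mathcal L)$, using at most $B^{\Phi-1}$ pairs.

*The term $\mathrm{osc}(T'')$.* There are three cases.

- If $j-1=h$, this term is zero.
- If $j-1>m$, then $T''$ is admissible with marker $m$, and induction applies with $\Phi-1$.
- If $j-1=m>h$, apply Lemma 3, which (A1) permits. At cost $B^{m-h}$ it yields at most $3^{m-h}$ flat tests. Each has marker $h$ and index sum $2h+m=\Phi-1-(m-h)$, so induction applies.

In every case $\mathrm{osc}(T'')\le2B^{\Phi-1}\mathrm{err}(\mathcal L)$, using at most $B^{\Phi-1}$ pairs.

Lemma 4 now gives $\mathrm{dev}(T)\le44B^{\Phi-1}\mathrm{err}(\mathcal L)$, and $|\mathcal L|\le4+5B^{\Phi-1}$. Since $B\ge44$, the induction is complete. □

To prove Theorem 1, apply Lemma 3 to each test of Lemma 2, and Lemma 5 to each resulting flat test. Since $\Phi\le3H$, the combined list has at most $H3^HB^{3H}\le B^{4H}$ pairs. The resulting constant is at most $2He^{2|\beta|H}B^{4H}/|\beta|\le B^{5H}/|\beta|$. □

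## C PROOF OF THEOREM 2

**Lemma 6.** *Let $\varepsilon\in(0,1]$ and $N_\varepsilon=\frac\Lambda{8H}\big(n_{\beta_0}(\varepsilon/\Lambda)+\varepsilon^{-2}\big)$. If $M\in\mathcal M$ and $\mathrm{gap}^M(\bar\pi)>\varepsilon$, the policy $\pi$ returned by Algorithm 2 satisfies $\mathbb E\,\xi(\pi)\ge1/N_\varepsilon$.*

*Proof.* Put $\eta=\varepsilon\min\{1,|\beta|\}B^{-5H}$ and $n=n_{\beta_0}(\varepsilon/\Lambda)$. By Theorem 1, some pair $(u,\nu)$ contributes more than $\eta$ to $\mathrm{err}$. Call $\pi$ *informative* if $|\mathbb E^{M,\pi}L_u-1|\ge\eta/8$. Since $0\le L_u\le e^{H/2}$ and $\mathbb E^{\bar M,\pi}L_u=1$, an informative policy has $\xi(\pi)\ge\eta^2e^{-H}/128$.

Either $\nu$ is informative, or $\varsigma(\mathbb E^{M,\pi}L_u-1)>\eta$ for some $\pi$. In the latter case, (3) shows that the optimal value under $r^u$ is at least $H/2+\eta/(2|\beta_0|)$. For large $C$ we have $\varepsilon/\Lambda\le\eta/(4|\beta_0|)$. So under $M$, with probability at least $3/4$, the learner's output $\hat\pi$ satisfies $\varsigma\log\mathbb E^{M,\hat\pi}L_u\ge\eta/4$ and is informative.

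Under $\bar M$, either the output is informative with probability at least $1/4$, or Lemma 1 gives $\mathbb E\sum_{t\le n}\xi(\pi^t)\ge1/128$. Altogether,
$$\mathbb E\,\xi(\pi)\ge\frac1{3B^{4H}}\min\Big\{\frac{\eta^2e^{-H}}{512},\frac1{128n}\Big\},$$
which is at least $1/N_\varepsilon$ for large $C$. □

Let $M=(P_h)$ be the true model. Let $\xi_k$ be the distance $\xi$ between $M$ and $\bar M^k$ under the policy played in episode $k$. For each $h$ the mixture probabilities telescope, so
$$\prod_k\bar P_h^k(s^k_{h+1}\mid s^k_h,a^k_h)\ge|\mathcal M|^{-1}\prod_kP_h(s^k_{h+1}\mid s^k_h,a^k_h).$$
Take logarithms and expectations, sum over $h$, and use $\xi\le\mathrm{KL}$ to obtain
$$\mathbb E\sum_k\xi_k\le H\log|\mathcal M|.\tag{8}$$
Write $g_k=\mathrm{gap}^M(\bar\pi^k)$ at $s_1^k$.

**Part (a).** Take $\gamma=1$, $E=\{\varepsilon\}$ and $K=\lceil4HN_\varepsilon\log|\mathcal M|\rceil$. Lemma 6 and (8) give $\sum_k\mathbb P(g_k>\varepsilon)\le K/4$. Output $\bar\pi^k$ for a uniformly random $k$. Since $K\le8HN_\varepsilon\log|\mathcal M|$, the bound follows.

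**Part (b).** Let $\ell=\lceil\log_2K\rceil$, $E=\{2^{-1},\dots,2^{-\ell}\}$ and $X=\ell D\Lambda^{c+1}\log|\mathcal M|$. By hypothesis, $N_\varepsilon\le D\Lambda^{c+1}\varepsilon^{-c}/H$. If $g_k>1/K$, some $\varepsilon\in E$ satisfies $g_k/(2H)\le\varepsilon<g_k$. Lemma 6 and (8) therefore yield
$$\mathbb E\sum_k\Big(\frac{g_k}{2H}\Big)^c\mathbf 1\{g_k>1/K\}\le\frac X\gamma.$$
By Hölder's inequality, the expected regret is at most $1+\gamma HK+2HK(X/(\gamma K))^{1/c}$. Choose $\gamma=(X/K)^{1/(c+1)}$. If this exceeds one, the claimed bound is trivial. □

## D PROOF OF THEOREM 3

**Construction.** Let $\phi$ be a linear combination of $x$, $y$ and $xy$ with coefficients in $[-1,1]$. Define a law on $\{\pm1\}^2$ by $\mu_\phi(x,y)=\frac14(1+\frac16\phi(x,y))$. It satisfies
$$\mathbb E_{\mu_\phi}(1+t_1x)(1+t_2y)=1+\phi(t_1,t_2)/6.$$

From a root state, action $j\in[N]$ leads to the state $(j,x)$ and then to the absorbing state $y$, where $(x,y)\sim\mu_\phi$. Actions away from the root do not affect transitions. In model $M_i$, the *type* $\phi$ of action $j$ is $\phi_-$ if $j<i$, zero if $j=i$, and $\phi_+$ if $j>i$. With $\tau_\beta=\tanh(|\beta|/2)$, use the first applicable row:

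| Case | Types |
|---|---|
| $\beta_0=0$ | $\phi_\pm=xy$ |
| $0<\lvert\beta_0\rvert<\lvert\beta\rvert$ | $\phi_-=y(x+\tau_{\beta_0})$, $\ \phi_+=-y$ |
| $\beta\beta_0<0$ | $\phi_\pm=\mathrm{sign}(\beta)\,[(1\pm x)(1\pm y)-1]$ |

Away from the root, maximizing the immediate reward is optimal, so we need only consider starting at the root. At a parameter $\beta'\ne0$, action $j$ of type $\phi$ has value
$$v_j(\phi)=c_j+\tfrac1{\beta'}\log\big(1+\phi(t^j)/6\big)\in[0,3].$$
The reward determines $c_j$ and $t^j\in[-\tau_{\beta'},\tau_{\beta'}]^2$, and every point of this square is attainable. Call $\beta'$ *exposed* if some $t$ in the square has both $\beta'\phi_-(t)<0$ and $\beta'\phi_+(t)<0$.

The parameter $\beta$ is exposed. Take $t=(-\tau_\beta,\mathrm{sign}(\beta)\tau_\beta)$ in the first two rows and $t=(\tau_\beta,-\tau_\beta)$ in the third.

A nonzero $\beta_0$ is not exposed. In the second row, $\phi_-\phi_+\le0$ on its square. In the third, exposure would require both products $(1\pm t_1)(1\pm t_2)$ to exceed one, whereas their product is at most one.

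**Upper bounds at $\beta_0$.** In the first row, $x$ and $y$ are each uniform under every type. All expected returns are known, so $n_0\equiv0$.

In the other rows, group the actions by the cell of an $\varepsilon$-grid that contains $(v_j(\phi_-),v_j(\phi_+))$. Keep the smallest and largest index of each group, which gives $O(\varepsilon^{-2})$ candidates. Let $j$ be optimal, and let $j_-\le j\le j_+$ be the candidates from its group.

- If $j\ne i$, one of $j_\pm$ has the same type as $j$.
- If $j=i$ is not a candidate, then $j_\pm$ have types $\phi_\pm$. Since $\beta_0$ is not exposed, $\max_\pm v_j(\phi_\pm)\ge v_j(0)$.

Thus some candidate is $\varepsilon$-optimal. Any two types differ by at least $1/6$ in the mean of $x$, $y$ or $xy$. Binary search over the candidates, with $O(\log(2/\varepsilon))$ episodes per query, determines all their types with probability at least $3/4$. This takes $O(\log^2(2/\varepsilon))$ episodes.

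**Lower bounds at $\beta$.** Choose a reward for which all $c_j$ are equal and all $t^j$ equal the exposing point. In $M_i$, action $i$ beats every other by at least some $2\varepsilon_*>0$ independent of $N$. The learner must therefore identify $i$. Given its random seed, it has at most $4^n$ possible transcripts, so $4^n\ge3N/4$. This proves (b).

For (a), let $\bar M$ give every action the type $xy$. Under $\bar M$, some $i$ is output with probability at most $2/N\le1/4$ and is played at most $2n/N$ times in expectation. Lemma 1 with $M=M_i$ gives $2n/N\ge1/128$. □

In the first two rows the transition from the root does not depend on $i$. The same bounds therefore hold for the product class.

**Dependence on the horizon.** Let $|\beta|>|\beta_0|>0$, let $H$ be large, and put $\delta=e^{-|\beta|(H-1)}$. Take two actions and two models. In $M_i$, root action $i$ reaches a rare absorbing state with probability $\delta$. All remaining root transitions go to a common absorbing state.

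Put reward one on the rare state if $\beta>0$, and on the common state if $\beta<0$. The two root actions then differ in value by $\log(2-\delta)/|\beta|$. Distinguishing the models takes at least $1/(2\delta)$ episodes, so $n_\beta(\varepsilon)\ge1/(2\delta)$ at $\varepsilon=\min\{1,1/(3|\beta|)\}$. By (4), $n_{\beta_0}(\varepsilon')=0$ for $\varepsilon'\ge He^{|\beta_0|H}\delta$. Any $\Lambda$ for which Theorem 2(a) holds must therefore be at least $e^{(|\beta|-|\beta_0|)H-O(\log H)}$.

## E PROOF OF THEOREM 4

**Construction.** Put $\kappa=K_0^{-1/3}$ and $N=\lceil\kappa^{-12}\rceil$. Let $\mu$ be the law on $\{0,1,-\kappa\}^N$ with independent mean-zero coordinates, each nonzero with probability $\kappa^4$. Then $\mathbb E_\mu z_i^2=\kappa^5$. Let $\mu_j=\mu(\cdot\mid z_j\ne0)$. For $i\in[N]$, model $M_i$ is as follows.

- A root action $j\in[N]$ leads to a state $z\sim\mu_j$.
- At $z$ there are two actions $a\in\{0,1\}$. They lead to an absorbing state $y\in\{0,1\}$ with $\mathbb P(y=1)=(1+a+z_i)/4$. However, with probability $\kappa^2$, action $1$ instead *reveals* $i$ by leading to an absorbing state labelled $i$.
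- Each set $J\subseteq[N]$ with $|J|\le\kappa^{-8}$ is also a root action. It leads to a uniform absorbing state $v\in\{\pm1\}^N$, conditioned on $v_i=1$ if $i\in J$.

Surplus actions duplicate these, and among duplicates we use the one with the highest reward. The reference model $\bar M$ replaces $z_i$ by $0$ in the law of $y$, never reveals, and makes $v$ uniform.

At parameter $\beta'$ we work with the utility $Z=\mathbb Ee^{\beta'\sum_hr_h}$. Its differences are within constant factors of value differences. Ignoring revelation changes $Z$ by $O(\kappa^2)$. The utility-to-go at $z$ is then $U_a(z,z_i)$, where
$$U_a(z,x)=e^{\beta'r_2(z,a)}\Big[g_0+\frac{g_1-g_0}4(1+a+x)\Big],\qquad g_y=e^{\beta'r_3(y)}.$$
Differentiation shows that $U_1/U_0$ is nonincreasing in $x\in[-\kappa,1]$, strictly so if $g_0\ne g_1$. A risk-seeking agent maximizes $Z$, and a risk-averse agent minimizes it.

**Part (a).** Starting from a state $z$, the problem is a two-armed bandit with bounded payoffs, which has regret $O(\sqrt K)$ (Auer et al., 2002). Absorbing initial states need no learning. Now start at the root. If $K\ge\kappa^{-4}$, use action $1$ until $i$ is revealed, at expected cost $O(\kappa^{-2})=O(\sqrt K)$. So assume $K<\kappa^{-4}$.

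Let $a(z)=1$ if $U_1(z,-\kappa)>U_0(z,-\kappa)$, and $a(z)=0$ otherwise. There are a constant $C_1$ and a function $w$ with $|w|\le C_1$ such that, for $x\in\{0,1,-\kappa\}$,
$$\max_aU_a(z,x)\le U_{a(z)}(z,0)+w(z)x+4C_1\kappa\,a(z).\tag{9}$$
To see this, let $C_1$ bound the slopes of the $U_a$. If $a(z)=0$, monotonicity makes action $0$ optimal for all such $x$, and we take $w(z)$ to be its slope. If $a(z)=1$, take $w(z)=C_1$ and use $U_0(z,0)\le U_1(z,0)+2C_1\kappa$ together with $|x|\le x+2\kappa$.

For a root action $e$, let $\pi_e$ play $e$ and then $a(z)$. Let $\bar Z_e$ be its utility in $\bar M$, and let $f_e$ be its probability of using action $1$ at a state $z$. Choose $e^*$ to maximize the index $I_e=\bar Z_e+4C_1\exp(\beta_0)\kappa f_e$.

Let $G(v)\le\exp(2\beta_0)$ be the utility-to-go at $v$. Call $i$ *exceptional* if
$$i=e^*,\qquad\text{or}\quad|\mathbb E_{\mu_i}[wz_i]|>C_1\kappa^2,\qquad\text{or}\quad|\mathbb E_{v\text{ uniform}}[Gv_i]|>\exp(2\beta_0)\kappa^2.$$
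Since $\mathbb E_{\mu_i}[wz_i]=\kappa^{-4}\mathbb E_\mu[wz_i]$, Bessel's inequality gives $\sum_i(\mathbb E_{\mu_i}[wz_i])^2\le C_1^2\kappa^{-3}$. It also gives $\sum_i(\mathbb E[Gv_i])^2\le\exp(4\beta_0)$. The exceptional set $J$ thus has size at most $1+\kappa^{-7}+\kappa^{-4}\le\kappa^{-8}$, so it is a root action.

Play $J$ for $\lceil\log_2(NK)\rceil=O(\log K_0)$ episodes and look for a coordinate in $J$ that is always $+1$. With error probability at most $1/K$, this identifies $i$ or establishes that $i\notin J$. Once $i$ is known, play optimally.

If $i\notin J$, play $\pi_{e^*}$ until $i$ is revealed. For $j\ne i$ we have $\mu_j(z_i\ne0)=\kappa^4$. By (9) and the definition of $J$, every policy with root action $e$ has utility at most $I_e+O(\kappa^2)$ in $M_i$. Also, $\pi_{e^*}$ has utility at least $\bar Z_{e^*}-O(\kappa^2)$.

Each episode therefore costs $O(\kappa f_{e^*}+\kappa^2)$ and reveals $i$ with probability $\kappa^2f_{e^*}$. The expected total is $O(\min\{K\kappa,1/\kappa\}+K\kappa^2)=O(\sqrt K)$.

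**Part (b).** Set $r_3(y)=y$ and $r_2(z,0)=\theta$, and set all other rewards to zero. Then $U_a(z,x)=U_a(x)$ does not depend on $z$. Choose $\theta$ so that $U_1(1/2)=U_0(1/2)$. The ratio of the two brackets lies in $(e^\beta,1)$, so $\theta\in(0,1)$. By strict monotonicity, there is $c>0$ with
$$U_1(1)\le U_0(1)-c,\qquad U_1(0)\ge U_0(0)+c.$$

In $M_i$, playing $i$ and then using action $1$ exactly when $z_i=1$ gives $Z\le U_0(0)-c\kappa/2+O(\kappa^2)$. A policy with any other root action, which uses action $1$ at a state $z$ with probability $f$, has $Z\ge U_0(0)+cf-O(\kappa^2)$. For small $\kappa$, its gap is at least $c'(\kappa+f)$ for a constant $c'>0$.

Draw $i$ uniformly. Let $X$ count the uses of action $1$ at states $z$ in episodes whose root action is not $i$. If $\mathbb EX\ge\kappa^{-2}/4$, the expected regret is at least $c'\kappa^{-2}/4$.

Otherwise, a revelation occurs in such an episode with probability at most $1/4$. Couple the run with a run on $\bar M$ that is independent of $i$. They agree until a revelation, a state with $z_i\ne0$, or a root action $J\ni i$. In the reference run, the last two events together have probability at most $2\kappa^4$ per episode, hence at most $2\kappa$ overall.

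Root action $i$ forces $z_i\neq0$. So with probability at least $3/4-2\kappa\ge1/2$, it is never played, and the regret is at least $c'\kappa K_0$. In both cases the expected regret is $\Omega(\kappa^{-2})=\Omega(K_0^{2/3})$. □
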